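# When no look-ahead is long enough: a study in TD fixed points with external memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent can cope with partial observability by writing to an external memory. Temporal-difference (TD) estimates are biased in this setting, and the usual advice is to look further ahead or to add memory. We show that both remedies can fail however far they are taken.

We construct one POMDP with 21 states in which one bit of memory suffices to act optimally on a cue. Consider tabular $\varepsilon$-greedy control, $0<\varepsilon\le 1/2$, with any number of freely writable bits. For every $n$ and every $\lambda<1$, every fixed point under $n$-step or TD($\lambda$) values has a memory that is independent of the cue. Yet the TD bias tends to zero as the look-ahead grows, and Monte Carlo values have a fixed point that is optimal up to exploration.

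For $n\ge2$, a second construction extends the failure to observation buffers that do not record actions. We also show that the obstruction is topological. In a finite episodic task, near-optimal fixed points exist for long look-aheads and small $\varepsilon$ whenever some component of the set of optimal memoryless policies has nonzero Euler characteristic.

## 1 Introduction

Reinforcement Learning (RL) agents need memory when their observations do not reveal the state. Toro Icarte et al. (2020) studied a simple way to provide it: the agent gets actions that write to an external memory, and it learns a memoryless policy over observations and memory contents. They found that bootstrapping can pull such an agent away from an optimal policy through *non-Markovian shortcuts*. They proposed two remedies: $n$-step estimates with a large $n$, and a larger memory. They also noted that an optimal policy is stable when its values are estimated accurately.

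These observations suggest a theorem. On a fixed task, the bias of $n$-step estimates vanishes exponentially in $n$. One would therefore expect that, with enough look-ahead and enough memory, at least one nearly optimal policy is stable.

In this paper, we show that this is false. We give a single task in which every $\varepsilon$-greedy fixed point with binary memory forgets the cue completely. This holds for every memory size, every $n$, every $\lambda<1$ and every $\varepsilon\in(0,1/2]$. The return of the best fixed point is therefore constant on $0\le\lambda<1$ and jumps at $\lambda=1$. No initialization or tie-breaking rule can help, because there is no good fixed point to find.

We then study the extent of this phenomenon. For $n\ge2$, a second task defeats binary memories and observation buffers alike, leaving an arbitrarily small fraction of the optimal return. On the first task, $n$-step policy improvement ($n\ge2$) with small steps and a reasonably good start does reach a nearly optimal return, but its use of the memory never converges. Finally, we give a topological condition under which a long look-ahead does suffice.

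## 2 Preliminaries

We consider finite Partially Observable Markov Decision Processes (POMDPs) with undiscounted returns, in which every policy ends the episode with probability one. In a *memory-augmented environment*, the agent observes $z=\langle o,m\rangle$, an observation and a memory state. It selects $\bar a=\langle a,w\rangle$, an environment action and a write action.

We use the memories of Toro Icarte et al. (2020):

- **B$k$** holds $k$ bits, initially zero. Each write action replaces them with any chosen string.
- **K$k$** is a buffer of the last $k$ observations.
- **O$k$** is such a buffer, but the agent chooses whether to push each observation.
- **OA$k$** is like O$k$, but it stores observation-action pairs.

A *look-ahead* is a random positive integer $L$, independent of the episode. For $n$-step TD, $L=n$. For TD($\lambda$), $\Pr[L=j]=(1-\lambda)\lambda^{j-1}$. The *TD values* of a memoryless policy $\pi$ solve

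$$Q(z,\bar a)=\mathbb E\big[r_t+\dots+r_{t+L-1}+V(z_{t+L})\mid z_t=z,\ \bar a_t=\bar a\big],\qquad V(z)=\sum_{\bar a}\pi(\bar a|z)\,Q(z,\bar a).\tag{1}$$

The hidden state at $z$ is weighted by its expected number of visits under $\pi$. Rewards and values are zero after termination. These are the values that tabular $n$-step Sarsa and Sarsa($\lambda$) estimate for a fixed policy. Setting $L=\infty$ gives the true, or Monte Carlo, values $q_\pi$.

**Definition 2.1 (fixed points).** Let $\varepsilon>0$. A policy $\pi$ is a *fixed point* if, at every reachable $z$,
$$\pi(\cdot|z)=(1-\varepsilon)\,g(\cdot|z)+\varepsilon\cdot\text{uniform},$$
where $g(\cdot|z)$ is supported on the maximizers of $\pi$'s own values $Q(z,\cdot)$. We call $g$ the *greedy part* of $\pi$. It may randomize arbitrarily among ties.

## 3 Related Work

Writable memories go back to Littman (1993) and Peshkin et al. (1999). Singh et al. (1994) showed that TD estimates are biased under partial observability, and Loch & Singh (1998) found that eligibility traces often overcome this in practice. The bias is known to vanish as the look-ahead grows (Baxter & Bartlett, 2001; Cayci et al., 2022). Recently, Gözel (2026) computed the actor-critic fixed points of one partially observed problem for all $\lambda$, and related the look-ahead needed to the memory of the environment. Nangue Tasse et al. (2025) studied learned observation stacks under unbiased estimates or a value-consistency assumption.

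The closest negative result is due to Pendrith & McGarity (1998). They proved that optimal memoryless policies are equilibria under undiscounted Monte Carlo returns, but need not be under TD returns. Gordon (1996) showed that Sarsa can chatter. Toro Icarte et al. (2020, Appendix C) showed that exact policy improvement from the uniform policy can converge to a suboptimal policy with every B$k$, although an optimal fixed point exists. We know of no earlier example in which *all* fixed points of *one* task lose a constant amount for every look-ahead and every memory size.

Several of our ideas come from game theory. A free write is cheap talk (Crawford & Sobel, 1982) from the agent to its later self. The cycles behind our examples are relatives of Shapley's (1964) game, and Example 5.1 embeds such a game directly. Demichelis & Ritzberger (2003) linked the Euler characteristic of a dynamically stable set of equilibria to its index, which governs robustness to perturbations (see also Govindan & Wilson, 2005). Theorem 5.4 adapts their idea. Our main task also borrows from the tiger problem (Kaelbling et al., 1998) and from potential-based shaping (Ng et al., 1999).

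## 4 Agents that Bootstrap over External Memory

Fix $\rho=10^{-4}$ and $b=2\rho$. Both of our tasks end with the same device, which changes when rewards arrive without changing their expected sum.

**Definition 4.1 (the corridor).** A *corridor with hidden sign* $d\in\{-1,0,1\}$ adds $bd$ to the reward at time 1 and continues the episode to time 2. At each time $t\ge2$, the agent observes only the parity of $t$ and receives $(-1)^{t-1}b(1+\rho)d$. The episode then continues with probability $\rho$. Environment actions have no effect in the corridor.

The expected sum of these payments over times $1,\dots,j$ is $S_j\,d$, where

$$S_j=b(-\rho)^{j-1}.\tag{2}$$

The corridor thus contributes nothing to the expected return.

**Example 4.1 (the three-door task).** Cues, doors and hints are elements of $\mathbb Z_3$. Let $d(x,a)$ be $1$ if $a=x+1$, $-1$ if $a=x-1$, and $0$ if $a=x$. At time 0, the agent observes a uniformly random cue $x$, which names the door hiding a tiger. Its environment action has no effect and it receives no reward. At time 1, one of two equally likely things happens.

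- The agent observes `doors` and opens a door $a$. It receives 1 if $a\ne x$ and 0 otherwise, together with a corridor with sign $d(x,a)$.
- The agent observes a hint $y$, which equals $x$ with probability $1/2$ and each other value with probability $1/4$. Whatever it does, it receives $40\,d(y,x)$ and the episode ends.

The task has 21 nonterminal states. The hint reward has mean zero given $x$, so the expected return is $(1-F)/2$, where the *failure rate* is $F=\Pr[a=x\mid\texttt{doors}]$. Without memory, $F=1/3$. One bit gives $F=0$: write 1 exactly when $x=0$, then open the door whose number is the bit.

We call a rule for writing at the cue, together with a rule for opening doors, a *code*. With one bit, the optimal codes form a closed loop of twelve segments. Along six of them, a cue that is safe with either bit switches bits. Along the other six, a bit written by only one cue switches between its two safe doors.

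Bootstrapping pushes the agent around this loop. With $n$-step values and $n\ge2$, the cue step sees $S_{n-1}d$ while the door step sees $S_nd$, and these have opposite signs. Suppose the door step favours $a=x+1$, so that the cue step favours $a=x-1$. If cue 0 has a bit to itself, that bit opens door 1. Cue 2 then prefers that bit and joins cue 0. Now cue 1 has a bit to itself, and the process repeats. The hints create a similar rotation for TD($\lambda$).

This intuition ignores randomized codes, extra bits and the bootstrapped values of the memory states. The proofs show that none of these can stop the rotation.

## 5 Learning Policies with a Long Look-Ahead

### 5.1 How Every Fixed Point Can Fail

Our main result is proved in Appendix A.

**Theorem 5.1.** *Consider the three-door task with B$k$ memory, for any $k\ge1$ and $0<\varepsilon\le1/2$.*

1. *Use $n$-step values with any $n\ge1$, or TD($\lambda$) values with any $0\le\lambda<1$. Fixed points exist. At each of them, the memory state at time 1 is independent of the cue, and so $F=1/3$.*
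2. *Under Monte Carlo values, there is a fixed point whose greedy part is optimal and for which $F\le2\varepsilon/3$.*

The expected episode length is below three steps, and the cue has to be kept for only one step. The failure is therefore not caused by a look-ahead that is short relative to the task.

The discontinuity is not peculiar to binary memories, and the loss can be nearly total. Call a memory *action-blind* if its initial state is fixed and its next state is a deterministic function of its current state, the write action, and the current and next observations. This class includes B$k$, K$k$ and O$k$ for all $k$, as well as having no memory.

**Example 5.1 (the lever task).** Let $N\ge3$. At time 0, the agent observes `levers`, chooses $x\in\mathbb Z_N$ and receives no reward. At time 1, it observes `doors` and chooses $a\in\mathbb Z_N$. It receives 1 if $a\in\{x,x+1\}$ and 0 otherwise, together with a corridor whose sign is $1$ if $a=x+1$, $-1$ if $a=x$, and $0$ otherwise.

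**Theorem 5.2.** *In the lever task, a policy without memory attains the optimal return of 1. For every action-blind memory, every $n\ge2$ and every $0<\varepsilon<1$, every fixed point under $n$-step values has return exactly $2/N$.*

The proof is in Appendix B.

### 5.2 How to Remember without Converging

What does an agent do when it has no good fixed point? Following Toro Icarte et al. (2020), we consider an idealized version of the algorithm of Jaakkola et al. (1995), now with $n$-step values:
$$\pi_{i+1}=(1-\eta_i)\pi_i+\eta_i g_i .$$
Here $g_i$ is any policy that is greedy for the $n$-step values of $\pi_i$ at every reachable observation. Let $F_i$ be the failure rate of $\pi_i$.

**Theorem 5.3.** *Run this algorithm on the three-door task with any B$k$ and any $n\ge2$. Suppose that $\pi_0$ has full support and $F_0\le1/4$, and that $0<\eta_i\le1/100$, $\eta_i\to0$ and $\sum_i\eta_i=\infty$. Then $\limsup_i F_i\le40\rho^{n-1}$, but the code of $\pi_i$ does not converge.*

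The agent performs almost perfectly, yet it never settles on how to use its memory, even as its step sizes vanish. The proof is in Appendix C.

### 5.3 How to Tell that a Long Look-Ahead Suffices

The loop of optimal codes has Euler characteristic zero. Every counterexample of this kind must share that feature.

**Theorem 5.4.** *Fix any finite memory-augmented environment as in Section 2, and let $J^*$ be the best return of a memoryless policy. Suppose that some connected component of the set of policies attaining $J^*$ has nonzero Euler characteristic. Then, for every $\delta>0$, there is a fixed point with return at least $J^*-\delta$ whenever $\varepsilon$ is small enough and $n$ is large enough (or $\lambda$ is close enough to 1).*

The proof is in Appendix D. In particular, a long look-ahead suffices when the optimal policy is unique, or when the optimal policies form a convex set. Exact ties among optimal policies, which our examples use, are thus unavoidable.

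### 5.4 Summary: Accuracy and Stability

A long look-ahead makes value estimates accurate. Whether it also makes some good policy stable depends on the shape of the set of optimal policies, and adding binary memory need not change the answer.

Our results concern exact tabular values and greedy or $\varepsilon$-greedy improvement. The negative results do not cover OA$k$ memories or a fixed entropy bonus. We do not claim that the condition in Theorem 5.4 is necessary for good fixed points to exist.

## 6 Concluding Remarks

The stability of optimal policies under Monte Carlo evaluation does not extend, even approximately, to methods that are arbitrarily close to Monte Carlo. One small task shows this for all binary memories, all $n$ and all $\lambda<1$. A guarantee of convergence to a good policy for such agents must therefore restrict the task or change the improvement rule. We leave open whether a single task can defeat OA$k$ for all $k$ and $n$.

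## References

- J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Cayci, N. He, and R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. arXiv:2202.09753, 2022.
- M. Coste. *An Introduction to O-minimal Geometry*. Lecture notes, Pisa, 2000.
- V. Crawford and J. Sobel. Strategic information transmission. *Econometrica*, 1982.
- S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. *Journal of Economic Theory*, 2003.
- G. Gordon. Chattering in SARSA(λ). Technical report, CMU, 1996.
- S. Govindan and R. Wilson. Essential equilibria. *PNAS*, 2005.
- I. Gözel. Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228, 2026.
- T. Jaakkola, S. Singh, and M. Jordan. Reinforcement learning algorithm for partially observable Markov decision problems. *NIPS*, 1995.
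- L. Kaelbling, M. Littman, and A. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 1998.
- M. Littman. An optimization-based categorization of reinforcement learning environments. *From Animals to Animats 2*, 1993.
- J. Loch and S. Singh. Using eligibility traces to find the best memoryless policy in partially observable Markov decision processes. *ICML*, 1998.
- G. Nangue Tasse, M. Riemer, B. Rosman, and T. Klinger. Beyond sliding windows: learning to manage memory in non-Markovian environments. arXiv:2512.19154, 2025.
- A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- M. Pendrith and M. McGarity. An analysis of direct reinforcement learning in non-Markovian domains. *ICML*, 1998.
- L. Peshkin, N. Meuleau, and L. Kaelbling. Learning policies with external memory. *ICML*, 1999.
- L. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.
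- S. Singh, T. Jaakkola, and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.
- R. Toro Icarte, R. Valenzano, T. Klassen, P. Christoffersen, A. Farahmand, and S. McIlraith. The act of remembering: a study in partially observable reinforcement learning. arXiv:2010.01753, 2020.

## A Formal Analysis of the Three-Door Task

We first analyze the choice of door. We then treat $n$-step values with $n\ge2$, followed by TD($\lambda$) values. The case $n=1$ is the same as $\lambda=0$. Equation (1) has a unique solution here: it is a contraction in the corridor, and the remaining values follow by backward substitution.

### A.1 The Choice of Door

Consider a policy $(1-\varepsilon)g+\varepsilon\cdot\text{uniform}$. In Sections A.1 and A.2 we also allow $\varepsilon=0$, which Appendix C needs. Let $\sigma_x(m)$ be the probability that $g$ writes $m$ on cue $x$. Let $\phi_m(a)$ be the probability that $g$ opens door $a$ with memory $m$. The code is the pair $(\sigma,\phi)$.

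A *state* will mean a memory state that has positive probability at time 1. Expectations over states use this distribution. The posterior of the cue in state $m$ is
$$p_m(x)\ \propto\ (1-\varepsilon)\sigma_x(m)+\varepsilon2^{-k},\qquad\text{and}\qquad \mathbb E[p_m(x)]=1/3 .$$
A state is *informative* if $p_m$ is not uniform. Our goal is to show that a fixed point has no informative state.

Define $u_s(x,a)=-\mathbb 1[a=x]+s\,d(x,a)$, and extend it bilinearly to distributions. A uniformly random door gives $u_s=-1/3$ for every cue. By (2),

$$Q(\langle\texttt{doors},m\rangle,\langle a,w\rangle)=1+u_\tau(p_m,a)+Y(w),\qquad \tau=\mathbb E[S_L].\tag{3}$$

The bootstrapped term $Y$ depends only on $w$. This is because the write replaces the memory, and the observations and length of the corridor do not depend on $x$ or $a$. We call door $a$ *greedy at $m$* if it maximizes $u_\tau(p_m,\cdot)$. At a fixed point, $\phi_m$ is supported on greedy doors.

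For TD($\lambda$), $\tau=(1-\lambda)b/(1+\lambda\rho)>0$. For $n$-step values, $\tau=S_n$. When $n$ is even, we relabel $x\mapsto-x$ and $a\mapsto-a$, which negates $d$. (The hints play no role when $n\ge2$.) We may therefore always assume that $0<\tau\le b$.

**Lemma A.1.**

1. *If door $a$ is greedy at an informative state $m$, then $\sigma_{a-1}(m)>0$.*
2. *At an informative state, some door is not greedy.*
3. *If one door is greedy at every state, then no state is informative.*

*Proof.* Write $p=p_m$. Since $u_\tau(p,a)=-p(a)+\tau(p(a-1)-p(a+1))$, door $a$ is at least as good as door $a-1$ exactly when

$$(1+\tau)\,p(a-1)\ \ge\ (1-\tau)\,p(a)+2\tau\,p(a+1).\tag{4}$$

This says that $p(a-1)$ is at least a strict convex combination of the other two coordinates. If $p$ is not uniform, it follows that $p(a-1)>\min p$, which gives part 1. This cannot hold for all three $a$, which gives part 2.

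For part 3, suppose that $a$ is greedy at every state. The two sides of (4) have equal expectations, so (4) is an equality at every state. Hence $a-1$ is also greedy at every state, and by the same argument so is $a-2$. Now apply part 2. ∎

By part 2, each informative state $m$ has a unique door $a$ such that $a$ is greedy and $a+1$ is not. We call $m$ an *$a$-state*. When $\phi$ uses only greedy doors, every $a$-state satisfies

$$\sigma_{a-1}(m)>0\qquad\text{and}\qquad\phi_m(a+1)=0.\tag{5}$$

At an uninformative state, all doors are greedy.

### A.2 The Case of $n$-Step Values

Let $n\ge2$ and $h=b\rho^{n-2}$, so that $\tau=\rho h=2\rho^n$. Write $Q(x,m)$ for the value of writing $m$ on cue $x$. The hint branch contributes zero to it, and $S_{n-1}$ has the opposite sign to $S_n$. Hence

$$2Q(x,m)=\text{const}+(1-\varepsilon)\,u_{-h}(x,\phi_m)+T(m),\tag{6}$$

where $T(m)=\rho^{n-2}\,\mathbb E[V(z_n)\mid m,\ \text{the agent is in the corridor at time }n]$.

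**Lemma A.2.** *If $\phi$ uses only greedy doors at every state, then $|T(m)-T(m')|<2(1-\varepsilon)h$ for all states $m,m'$.*

*Proof.* Let $a$ be greedy at $m$. By (4), $p_m(a-1)\ge\frac{2\tau}{1+\tau}p_m(a+1)$. These two probabilities sum to at most 1, so
$$\mathbb E[d\mid m,a]=p_m(a-1)-p_m(a+1)\ \in\ I:=\Big[-\tfrac{1-\tau}{1+3\tau},\ 1\Big].$$
When the agent explores at the doors, its door is uniform and independent of its write, so $d$ has mean $0\in I$. Given $m$, the agent's choices at the doors are independent of $x$. Given the write made there, everything observed later is independent of $(x,a)$. Therefore $\mathbb E[d\mid z]$ is an average of points of $I$, for every visited corridor observation $z$.

For such a $z$, equation (1) reads
$$V(z)=\pm\, b\,(1-(-\rho)^n)\,\mathbb E[d\mid z]+\rho^n\,\mathbb E[V(z')],$$
where $z'$ is the observation $n$ steps later, given that the episode lasts that long. The sign and the parity of $z'$ depend only on the parity of $z$. Let $\Omega$ be the largest difference in $V$ between visited corridor observations of equal parity. Then $\Omega\le b(1+\rho^n)|I|+\rho^n\Omega$, so
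$$\Omega\ \le\ 2b\cdot\frac{1+\rho^n}{1-\rho^n}\cdot\frac{1+\tau}{1+3\tau}\ <\ 2b .$$
The last inequality is equivalent to $\rho^n(1+2\tau)<\tau$, which holds because $\tau=2\rho^n$.

Finally, with probability $\varepsilon$ the write at the doors is uniform regardless of $m$. Thus $|T(m)-T(m')|\le(1-\varepsilon)\rho^{n-2}\Omega<2(1-\varepsilon)h$. ∎

**Lemma A.3.** *Fix $\varepsilon\in[0,1/2]$ and a code that uses only greedy doors at every state. Suppose that, whenever $\sigma_x(m)>0$, some policy with this code and this $\varepsilon$ satisfies $Q(x,m)\ge Q(x,m')$ for all states $m'$. Then no state is informative.*

*Proof.* For an $a$-state $m$, let $f(m)=\phi_m(a-1)$, so that $\phi_m(a)=1-f(m)$.

Suppose $m$ is an $a$-state and $m'$ is an $(a+1)$-state, and let $x=a-1$. By (5), $\sigma_x(m)>0$, and
$$u_{-h}(x,\phi_m)=-h-(1-h)f(m),\qquad u_{-h}(x,\phi_{m'})=h-2hf(m').$$
The hypothesis, (6) and Lemma A.2 give $u_{-h}(x,\phi_{m'})-u_{-h}(x,\phi_m)<2h$. That is, $(1-h)f(m)<2hf(m')$. Since $h<1/3$,

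$$f(m')>f(m)\ge0.\tag{7}$$

If $a$-states existed for all three values of $a$, applying (7) around the cycle would give a contradiction. So, if any state is informative, there is an $a$ for which $a$-states exist and $(a-1)$-states do not. By (7), every $(a+1)$-state opens door $a$ with positive probability. Door $a$ is therefore greedy at every state, which contradicts Lemma A.1(3). ∎

### A.3 The Case of TD($\lambda$) Values

Throughout this section, we consider a fixed point. For a state $m$, define
$$\theta_x(m)=p_m(x)-\min p_m,\qquad \Delta(m)=\sum_x\theta_x(m),\qquad v_x(m)=\frac{p_m(x+1)-p_m(x-1)}{1+p_m(x)} .$$
A state is informative exactly when $\Delta(m)>0$. Coordinates of $p_m$ differ by at most $\Delta(m)\le1$, so $|v_x|\le\Delta$. We also have

$$\mathbb E[\theta_x]=\tfrac13\mathbb E[\Delta]\ \text{ for all }x,\qquad\qquad \theta_a(m)\le2\tau\Delta(m)\ \text{ if $a$ is greedy at $m$}.\tag{8}$$

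The first statement holds because $\mathbb E[p_m(x)]=1/3$. The second follows by comparing $a$ with a door that minimizes $p_m$.

**Lemma A.4.** *Let $\alpha=\frac{\lambda(1-\varepsilon)}{10(1-\lambda)}$, so that $\alpha\tau\le b/10$. If $\sigma_x(m)>0$, then $m$ maximizes*
$$U(x,m)=\alpha\,u_\tau(x,\phi_m)+v_x(m)+c(m),$$
*for a function $c$ satisfying $-0.05\,\Delta\le c\le0.085\,\Delta$.*

*Proof.* By (3), the greedy writes at the doors maximize $Y$. Hence the mean of $Y$ under the policy is the same for all $m$.

With probability $\lambda$ we have $L\ge2$, and then $L-1$ has the law of $L$. In that case the hint branch contributes zero, and the door branch contributes $(1-\varepsilon)u_\tau(x,\phi_m)$ plus a constant.

With probability $1-\lambda$ we have $L=1$, and the cue step bootstraps from
$$V(\texttt{doors},m)=\text{const}+(1-\varepsilon)\max_a u_\tau(p_m,a)\qquad\text{or}\qquad V(\text{hint }y,\,m)=40\,v_y(m).$$
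The second formula is Bayes' rule. Its mean given $x$ is $10\,(v_x+\sum_yv_y)$.

Dividing $2Q(x,m)$ by $10(1-\lambda)$ therefore gives $U$, up to a constant, with
$$c(m)=\sum_yv_y(m)+\frac{1-\varepsilon}{10}\Big(\max_a u_\tau(p_m,a)+\frac13\Big).$$
The expression in parentheses lies in $[0,(\frac13+\tau)\Delta]$. Putting the sum over a common denominator gives
$$\Big|\sum_yv_y\Big|=\frac{\prod_y|p_m(y+1)-p_m(y)|}{\prod_y(1+p_m(y))}.$$
The denominator is at least 2. The numerator has the form $st(s-t)$ with $s\ge t\ge0$ and $s+t=\Delta$, so it is at most $\Delta^3/(6\sqrt3)\le\Delta/10$. The bounds on $c$ follow. ∎

**Lemma A.5.** *If $m_0$ is an $a$-state, then every informative state $m$ satisfies*
$$\theta_a(m)\le4\alpha\tau+0.28\max\{\Delta(m),\Delta(m_0)\}.$$

*Proof.* Take any $j$-state $m_1$ and $(j+1)$-state $m_2$, and let $x=j-1$. By (5), $U(x,m_1)\ge U(x,m_2)$ and $\phi_{m_2}(x)=0$. Thus $u_\tau(x,\phi_{m_2})\ge-\tau$, while $u_\tau(x,\phi_{m_1})\le\tau$. Since $v_x=(\theta_j-\theta_{j+1})/(1+p(x))$, (8) gives
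$$v_x(m_1)\le2\tau\Delta(m_1)-\tfrac12\theta_{j+1}(m_1),\qquad v_x(m_2)\ge\tfrac12\theta_j(m_2)-2\tau\Delta(m_2).$$
Combining these with the bounds on $c$,
$$\tfrac12\big(\theta_{j+1}(m_1)+\theta_j(m_2)\big)\le2\alpha\tau+(0.085+2\tau)\Delta(m_1)+(0.05+2\tau)\Delta(m_2).$$
The right side is at most $2\alpha\tau+0.14\max\{\Delta(m_1),\Delta(m_2)\}$.

If $m$ is an $(a+1)$-state, apply this to $(m_1,m_2)=(m_0,m)$. If $m$ is an $(a-1)$-state, apply it to $(m,m_0)$. If $m$ is an $a$-state, use (8). ∎

**Lemma A.6.** *At a TD($\lambda$) fixed point with $0<\varepsilon\le1/2$, no state is informative.*

*Proof.* Suppose that $\mathbb E[\Delta]>0$.

*Step 1: the average information is small.* Let $m_0$ be an informative state with the least $\Delta$. Average Lemma A.5 over states, noting that uninformative states have $\theta=0$. By (8), $\frac13\mathbb E[\Delta]\le4\alpha\tau+0.28\,\mathbb E[\Delta]$. Hence
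$$\mathbb E[\Delta]\le75\,\alpha\tau\le0.0015 .$$
In particular, $\alpha>0$. Call a state *weak* if $\Delta(m)\le\alpha/5$.

*Step 2: one door is greedy at all weak states.* Call a state *shared* if $\sigma_x(m)>0$ for all three cues. We have
$$1-\mathbb E[\Delta]=3\,\mathbb E[\min p_m]=\varepsilon+(1-\varepsilon)\sum_m\min_x\sigma_x(m).$$
Each state has probability at least $(1-\varepsilon)\min_x\sigma_x(m)$. So the shared states have total probability at least $1-\varepsilon-\mathbb E[\Delta]\ge0.49$. Some shared state $m^*$ therefore has $\Delta(m^*)\le160\,\alpha\tau\le0.032\,\alpha$.

Choose $a$ with $\phi_{m^*}(a)\ge1/3$. For any weak state $m$, the inequality $U(a,m^*)\ge U(a,m)$ gives
$$\alpha\big(\phi_{m^*}(a)-\phi_m(a)\big)\le2\alpha\tau+1.1\big(\Delta(m^*)+\Delta(m)\big)<\alpha/3 .$$
Thus $\phi_m(a)>0$, and $a$ is greedy at every weak state.

*Step 3: a contradiction.* We choose a door $a$ and an $a$-state $m_0$ as follows.

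- If some weak state is informative, start from the door of Step 2. Replace $a$ by $a+1$ for as long as $a+1$ is greedy at all weak states. By Lemma A.1(2) this stops, and then some weak state $m_0$ is an $a$-state.
- Otherwise, take $m_0$ from Step 1, and let $a$ be the door for which it is an $a$-state.

In both cases, $a$ is greedy at all weak states, and $\Delta(m_0)\le\Delta(m)$ for every state $m$ that is not weak.

At weak states, (8) gives $\theta_a\le2\tau\Delta$. At the other states $\alpha<5\Delta$, so Lemma A.5 gives $\theta_a\le(20\tau+0.28)\Delta$. Hence $\mathbb E[\theta_a]\le0.29\,\mathbb E[\Delta]$, which contradicts (8). ∎

We can now prove the main result.

*Proof of Theorem 5.1.* Under the uniform policy, all actions at each observation have equal values, so that policy is a fixed point. By Lemmas A.3 and A.6, no fixed point has an informative state. This proves part 1.

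For part 2, use the one-bit code of Section 4 on the first bit, and write the other bits uniformly. Its doors minimize the posterior probability of the tiger, and each cue writes only states whose door is safe for it. No other choice affects the true return. The $\varepsilon$-greedy version of this policy is therefore a Monte Carlo fixed point. Its failure rate is $\varepsilon/3+(1-\varepsilon)\varepsilon/3$. ∎

## B Fixed Points of the Lever Task

*Proof of Theorem 5.2.* The expected return is $\Pr[a\in\{x,x+1\}]$, so choosing $x=a=0$ attains the optimum of 1.

Now consider a fixed point. The relabelling $x\mapsto-x$, $a\mapsto1-a$ preserves success and negates the sign of the corridor. So we may assume that the door step weighs this sign by $\tau=|S_n|$ and the lever step weighs it by $-h=-|S_{n-1}|$.

The memory state $m$ at time 1 is a function of the first write action. Fix a reachable $m$. Let $\sigma(x)$ be the probability that the greedy part chooses lever $x$ and a write leading to $m$. Let $\phi$ be the greedy part's door distribution at $m$. Exploration adds the same mass to each $x$, so the posterior of $x$ given $m$ is proportional to $\sigma$ plus a constant. We claim that $\sigma$ is constant. This is clear if $\sigma=0$, so assume otherwise.

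The memory is action-blind, so changing an environment action while keeping the write leaves the bootstrapped term unchanged. Hence:

- every $a$ with $\phi(a)>0$ maximizes $(1-\tau)\sigma(a)+(1+\tau)\sigma(a-1)$;
- every $x$ with $\sigma(x)>0$ maximizes $(1+h)\phi(x)+(1-h)\phi(x+1)$.

The first maximum is at least $(1+\tau)\max\sigma$, so $\phi(a)>0$ implies $\sigma(a-1)>0$. The second is at least $(1+h)\max\phi$, so $\sigma(x)>0$ implies $\phi(x)>0$. Going around $\mathbb Z_N$, we see that $\phi$ has full support, and so all doors tie. Therefore
$$(1-\tau)\,|\sigma(a+1)-\sigma(a)|=(1+\tau)\,|\sigma(a)-\sigma(a-1)|\qquad\text{for all }a.$$
Summing over $a$ shows that $\sigma$ is constant.

Thus $x$ is uniform given every $m$, and each door succeeds with probability $2/N$. ∎

## C Improvement without Convergence

In this appendix, $(\sigma,\phi)$ denotes the write and door probabilities of the policy itself. This is the notation of Appendix A with $\varepsilon=0$. The failure rate is the bilinear function $F(\sigma,\phi)=\frac13\sum_{x,m}\sigma_x(m)\phi_m(x)$.

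**Lemma C.1.** *Writing $F=F(\sigma,\phi)$, we have $\min_{\phi'}F(\sigma,\phi')+\min_{\sigma'}F(\sigma',\phi)\le F+3F^2$.*

*Proof.* The two minima are $A/3$ and $B/3$, where $A=\sum_m\min_x\sigma_x(m)$ and $B=\sum_x\min_m\phi_m(x)$. In particular, $A,B\le3F$. Moreover,
$$0\le\sum_{x,m}\Big(\sigma_x(m)-\min_y\sigma_y(m)\Big)\Big(\phi_m(x)-\min_{m'}\phi_{m'}(x)\Big)=3F-A-B+AB.$$
Hence $A+B\le3F+9F^2$. ∎

*Proof of Theorem 5.3.* Every $\pi_i$ has full support, so its values are defined at all reachable observations. By (3), a greedy door minimizes the probability of failure up to $2\tau$. Every policy has $|V|\le b(1+\rho^n)/(1-\rho^n)\le1.01\,b$ in the corridor. So, by (6), a greedy write minimizes the probability of failure up to $4.02\,h$. These two errors sum to at most $5h$.

By bilinearity and Lemma C.1,
$$F_{i+1}\le F_i-\eta_iF_i(1-3F_i)+5h\eta_i+2\eta_i^2 .$$
If $F_i\le1/4$, this gives $F_{i+1}\le(1-\eta_i/4)F_i+\eta_i(5h+2\eta_i)$. Since $5h+2\eta_i\le1/16$, induction shows that $F_i\le1/4$ for all $i$. The conditions on the step sizes then give $\limsup F_i\le20h=40\rho^{n-1}$.

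Suppose that the code converges to $(\sigma,\phi)$. Since $\sum_i\eta_i=\infty$, any choice with positive limiting probability is greedy infinitely often. Posteriors converge at the states of the limit code, so $\phi$ uses only greedy doors at those states.

Now let $\sigma_x(m)>0$. Among the iterations at which $m$ is a greedy write for $x$, take a subsequence along which the whole policy converges, to $\pi$ say, and the bounded corridor values converge too. Visit counts are continuous in the policy. So the limiting values solve (1) for $\pi$ at the corridor observations that $\pi$ visits. Those equations involve only visited observations and have a unique solution. By (6), $\pi$ therefore satisfies $Q(x,m)\ge Q(x,m')$ for all of its states $m'$.

Lemma A.3 now shows that the limit code has no informative state. Its failure rate is then $1/3$, which contradicts $F_i\le1/4$. ∎

## D Existence of Near-Optimal Fixed Points

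We use three standard facts.

- **Semialgebraic Sard theorem.** A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values (Bochnak et al., 1998).
- **Triangulation of functions.** A continuous semialgebraic function on a compact semialgebraic set is linear on each simplex of some triangulation (Coste, 2000). Consequently, its superlevel sets close enough to the maximum are homeomorphic to compact polyhedra and deformation retract onto the set of maximizers.
- **Lefschetz theorem.** If a compact polyhedron has nonzero Euler characteristic, then every continuous self-map homotopic to the identity has a fixed point.

*Proof of Theorem 5.4.* Let $\Pi$ be the polytope of memoryless policies on the reachable observations. The environment is finite and every policy terminates, so episode lengths have uniformly geometric tails. The return $J$ is therefore a rational function without poles on $\Pi$. By the policy gradient formula, $\nabla J(\pi)$ has entries $\nu_\pi(z)q_\pi(z,\bar a)$, where $\nu_\pi(z)$ is the expected number of visits to $z$.

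Let $\kappa$ be the largest probability, over reachable states and policies, that the episode lasts $L$ more steps. It tends to zero as $n\to\infty$ or $\lambda\to1$. When $\kappa\le1/2$, equation (1) is a contraction with uniformly bounded solutions. Hence $Q_\pi-q_\pi=O(\kappa)$, uniformly over policies with full support.

For $g\in\Pi$, let $\pi=(1-\varepsilon)g+\varepsilon\cdot\text{uniform}$, and let $G(g)$ have entries $\nu_\pi(z)Q_\pi(z,\bar a)$. Then $G$ is continuous, and $G\to\nabla J$ uniformly on $\Pi$ as $\kappa,\varepsilon\to0$. Using Euclidean projection, define
$$D(g)=\mathrm{Proj}_\Pi\big(g+G(g)\big)-g .$$
We have $\langle G(g),D(g)\rangle\ge\|D(g)\|^2$. Also, $D(g)=0$ exactly when $g$ maximizes $\langle G(g),\cdot\rangle$ on $\Pi$. Since every $\nu_\pi(z)$ is positive, this makes $\pi$ a fixed point.

Let $C$ be the component in the statement. A point satisfying $\mathrm{Proj}_\Pi(g+\nabla J(g))=g$ is a critical point of $J$ on the relative interior of its face. Such points therefore take finitely many values of $J$. Choose $\delta'\in(0,\delta/2]$ so small that none of these values lies in $[J^*-\delta',J^*)$, and that the second fact applies to $\{J\ge J^*-\delta'\}$. Let $X$ be the component of this set that contains $C$. It has the same Euler characteristic as $C$.

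On the compact set $X'=\{g\in X: J(g)\le J^*-\delta'/2\}$, we have $\|\mathrm{Proj}_\Pi(g+\nabla J(g))-g\|\ge3\zeta$ for some $\zeta>0$. Take $\kappa$ and $\varepsilon$ small enough that $\|G-\nabla J\|\le\zeta$ on $\Pi$. Projection is nonexpansive, so on $X'$ we have $\|D\|\ge2\zeta$ and
$$\langle\nabla J,D\rangle\ge\|D\|^2-\zeta\|D\|\ge2\zeta^2 .$$

Since $J$ is smooth and $D$ is bounded, there is a $t_0\in(0,1]$ such that $J(g+tD(g))\ge J^*-\delta'$ for all $g\in X$ and $0\le t\le t_0$. Indeed, a short step increases $J$ on $X'$, and elsewhere in $X$ there is a margin of $\delta'/2$. Each segment $t\mapsto g+tD(g)$ thus stays in $X$.

It follows that $g\mapsto g+t_0D(g)$ is a self-map of $X$ homotopic to the identity. By the Lefschetz theorem, $D(g)=0$ for some $g\in X$. The corresponding policy $\pi$ is a fixed point with return at least $J^*-\delta'-O(\varepsilon)$, which is at least $J^*-\delta$ when $\varepsilon$ is small. ∎
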